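# When Nonlinear Decay Rates Force a Cascade: Average Dwell-Time for Analytic Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average dwell-time conditions with nonlinear decay rates allow subsystems that are not exponentially stable. We ask which systems can satisfy them. We consider finitely many analytic, asymptotically stable subsystems without state resets. One of them is assumed not to be exponentially stable, and the linearization is assumed to be exponentially unstable under some periodic switching. An average dwell-time valid for all chatter bounds then exists only if the subsystems share a nontrivial lower-dimensional invariant manifold. If the Lie algebra rank condition holds away from the origin, the required average dwell-time grows at least exponentially with the chatter bound, and this order is sharp.

Suppose further that the linearization is a cascade of a conformal slow block and an irreducible Hurwitz block. Multiple Lyapunov functions with a finite dwell-time bound then exist locally if and only if the subsystems share an analytic center manifold on which such functions exist. If both blocks are also transitive, any average dwell-time forces the center manifold or the stable manifold to be shared. In dimension three, no assumption on the blocks is needed.

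*Keywords:* Switched systems, cascade connection, average dwell-time, multiple Lyapunov functions, center manifold, Lie algebra rank condition

## 1. Introduction

Switching among stable subsystems can produce instability, and the usual remedy is to switch slowly. For finitely many locally exponentially stable subsystems, this always works near the equilibrium: the theorem of Hespanha and Morse (1999) gives an average dwell-time that is valid for every chatter bound. The situation is less clear when a subsystem converges more slowly than any exponential.

Zhang and Tanwani (2019) allow a nonlinear decay rate $\psi$ and a nonlinear bound $\chi$ on the growth of the Lyapunov functions at switching times. Their bound on the average dwell-time is a supremum of integrals of $1/\psi$. Their systems also have a cascade configuration that is common to all modes. The nonlinear rates and the cascade appear there as two independent features. This article asks whether they are independent, or whether a system that needs both slow switching and a nonlinear decay rate has to be a cascade.

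The integral condition is also known for impulsive systems (Dashkovskiy and Mironchenko, 2013). Liu, Tanwani and Liberzon (2022) develop it for switched systems with no cascade assumption. State-dependent dwell-times (De Persis et al., 2003) offer an alternative when no constant bound is available. In the direction of necessity, Della Rossa and Tanwani (2022) give Lyapunov-type tests for instability. The closest result is their converse theorem (Della Rossa and Tanwani, 2025), in which the existence of multiple Lyapunov functions is equivalent to an estimate on the solutions under all switching signals. That theorem does not say which vector fields satisfy the estimate. Jouan and Naciri (2012) use center manifolds of analytic switched systems, under a common weak Lyapunov function that excludes the instability considered here. We are not aware of earlier work that derives a cascade structure from the existence of an average dwell-time.

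The first part of this article concerns analytic systems with a mode that is not exponentially stable and a linearization that switching can make exponentially unstable. Resting in that mode for a time $T$ typically reduces the state only by a power of $T$, and $O(\ln T)$ switches can undo this reduction. We show that the two motions can be joined into an endless cycle unless the modes share an invariant manifold. As a consequence, perturbations of arbitrarily high order destroy every average dwell-time.

The second part identifies the manifold when the linearization has two blocks, as specified in (A4) below. We obtain a necessary and sufficient condition for the existence of Lyapunov functions with a finite integral bound. Such functions exist only for one order of the cascade, although an average dwell-time can exist for both. A key step shows that, in this setting, a formal center manifold shared by all modes must converge.

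Section 2 gives the definitions and states the problem. Section 3 proves the general obstruction, and Section 4 derives the cascade forms. Examples appear in Section 5 and concluding remarks in Section 6.

## 2. Preliminaries

Consider the switched system
$$\dot\xi=f_\sigma(\xi),\qquad \xi\in\mathbb R^n, \tag{1}$$
where $\sigma$ is piecewise constant with values in a finite set $\mathcal P=\{1,2,\dots\}$, and $f_p(0)=0$. The state is not reset at switching times. We write $A_p=Df_p(0)$, $\phi_p^t$ for the flow of $f_p$, and $\mathbb B_\delta$ for the closed ball of radius $\delta$ about the origin. The letters $c,C$ denote positive constants that may change from line to line.

A *word* $w=((p_1,t_1),\dots,(p_k,t_k))$, with $k\ge0$ and $t_i\ge0$, has *length* $k$ and *duration* $\sum t_i$. Its flow is $\phi_w=\phi_{p_k}^{t_k}\circ\dots\circ\phi_{p_1}^{t_1}$. Near the origin, words of bounded duration change $|\xi|$ by at most a bounded factor.

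### 2.1. Average Dwell-Time

Let $\mathcal S(\tau_a,N_0)$ be the set of signals with at most $N_0+(t-s)/\tau_a$ switches in every interval $(s,t]$.

**Definition 1.** System (1) *admits an average dwell-time* if there exist $\tau_a,\delta>0$ with the following property. For every $N_0\ge 1$ and every $\sigma\in\mathcal S(\tau_a,N_0)$, the origin is Lyapunov stable, and every solution that remains in $\mathbb B_\delta$ converges to it.

System (1) is *fragile* if there exists $b>0$ with the following property. For every $\delta>0$ and all sufficiently large $N_0$, some $\sigma\in\mathcal S(\exp(bN_0),N_0)$ has a solution that remains in $\mathbb B_\delta$ and does not converge to the origin.

The first property is weaker than the usual conclusion of average dwell-time theorems, which is global asymptotic stability for every $N_0$. A fragile system does not have it.

**Definition 2.** A *certificate* is a family of positive definite $C^1$ functions $V_p$ such that, near the origin and for all $p,q\in\mathcal P$,
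$$\langle\nabla V_p,f_p\rangle\le-\psi(V_p),\qquad V_q\le\chi(V_p),\qquad \zeta^*:=\sup_{0<s\le s_0}\int_s^{\chi(s)}\frac{dr}{\psi(r)}<\infty .$$
Here $\psi,\chi$ are of class $\mathcal K$, $\psi$ is $C^1$, and $s_0>0$.

The hypotheses of Zhang and Tanwani (2019, Theorem 1), with zero disturbance and identity resets, provide a certificate. We use their transformation, which goes back to Praly and Wang (1996). Take $c_0\ge\max_{[0,s_0]}\psi'$ and set $\varphi(s)=\exp\int_{s_0}^s 2c_0\,dr/\psi(r)$. Then $\varphi(0^+)=0$ and $(\ln\varphi')'=(2c_0-\psi')/\psi\ge1/s$, so $\varphi$ is $C^1$ up to zero. Hence $U_p=\varphi(V_p)$ is $C^1$ and satisfies
$$\langle\nabla U_p,f_p\rangle\le-aU_p,\qquad U_q\le\mu U_p \tag{2}$$
for some $a>0$ and $\mu\ge1$. In particular, a system with a certificate admits any average dwell-time $\tau_a>(\ln\mu)/a$.

### 2.2. System Class

We work under the following assumptions.

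**(A1)** Each $f_p$ is real analytic near the origin, and the origin is locally asymptotically stable for each $f_p$.

**(A2)** The matrix $A_1$ is not Hurwitz.

**(A3)** For some word $w_0$, the matrix $D\phi_{w_0}(0)$ has spectral radius greater than one.

Assumption (A2) says that mode 1 is not exponentially stable. Assumption (A3) says that the need for slow switching is visible in the linearization.

**Problem 1.** Under (A1)–(A3), what structure must the vector fields have if (1) admits an average dwell-time? When does a certificate exist?

### 2.3. Invariant Manifolds

Let $E^c$ and $E^s$ be the center and stable subspaces of $A_1$. Let $\mathfrak g$ be the Lie algebra generated by the $f_p$, with the sign of the bracket chosen so that $g\mapsto Dg(0)$ is a homomorphism. Put $\mathfrak g(\xi)=\{g(\xi):g\in\mathfrak g\}$. A manifold is *shared* if every $f_p$ is tangent to it. We use the following classical facts.

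- Mode 1 has an analytic local stable manifold $W^s$, which is a graph over a ball in $E^s$ and is tangent to $E^s$ (Cabré et al., 2003).
- Mode 1 has a unique formal center manifold. For each finite $r\ge 2$, it has a $C^r$ local center manifold $W^c$ with the same Taylor expansion to order $r$. Solutions that stay near the origin approach $W^c$ at a uniform exponential rate (Carr, 1981).
- For each finite $r$, a smooth local diffeomorphism has a $C^r$ center-stable manifold at a fixed point (Shub, 1987).
- Each point $\xi$ lies on a shared immersed analytic manifold, its *leaf*, of dimension $m=\dim\mathfrak g(\xi)$ (Nagano, 1966). There are modes $p_1,\dots,p_m$ and arbitrarily small positive times at which $t\mapsto\phi_{p_m}^{t_m}\circ\dots\circ\phi_{p_1}^{t_1}(\xi)$ has rank $m$ (Krener, 1974).

## 3. Necessity of a Shared Invariant Manifold

Assumptions (A1)–(A3) hold throughout this section. We first estimate the slow motion and the fast motion separately, and then join them to obtain Theorem 1.

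### 3.1. Individual Motions

**Lemma 1.** *Let $\kappa=2n+2$. There exists $r_1>0$ such that the following hold.*

*(a) For each compact $K\subset\mathbb B_{r_1}\setminus W^s$ and all large $T$, we have $|\phi_1^T(\xi)|\ge T^{-\kappa}$ for every $\xi\in K$.*

*(b) For all large $T$, if $\xi\in W^c$ and $|\xi|\le T^{-\kappa}$, then $|\phi_1^{-t}(\xi)|\le1/T$ for $0\le t\le T$.*

*Proof.* Take analytic coordinates $(\omega,z)\in E^c\times E^s$, tangent to the identity, in which $W^s=\{\omega=0\}$. Mode 1 becomes
$$\dot\omega=(A_c+O(|\xi|))\,\omega,\qquad \dot z=A_sz+O(|\xi|^2).$$
Choose inner products and $\eta>0$ with $\langle z,A_sz\rangle\le-4\eta|z|^2$ and $\langle\omega,A_c\omega\rangle\ge-\eta|\omega|^2$. Near the origin, $\frac d{dt}\ln|\omega|\ge-2\eta$ when $\omega\ne0$, and $\frac d{dt}\ln|z|\le-3\eta$ when $|z|\ge|\omega|>0$. By stability, these bounds hold for all time along solutions starting in a small ball $\mathbb B_{r_1}$. Hence there is $t_0$ such that every solution from $K$ satisfies $|\omega(t_0)|\ge c$, and $|z|\le|\omega|$ for $t\ge t_0$.

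While $|z|\le|\omega|$, we have $\dot\omega=A_c\omega+O(|\omega|^2)$. The spectrum of $A_c$ is imaginary, so $\|\exp(-tA_c)\|\le CT^n$ for $0\le t\le T$ and $T\ge1$. Let $m(t)=\max_{[t,T]}|\omega|$. Variation of constants, backward from $T$, gives
$$m(t)\le CT^n|\omega(T)|+CT^{n+1}m(t)^2 .$$
If $|\xi(T)|\le T^{-\kappa}$, then $m(T)$ and the first term on the right are at most $\varepsilon:=C'T^{-n-2}$. Since $T^{n+1}\varepsilon\to0$, the value $m(t)=2\varepsilon$ is impossible for large $T$. Thus $m(t)<2\varepsilon$ by continuity.

For solutions from $K$, this contradicts $|\omega(t_0)|\ge c$, which proves (a). On $W^c$ we have $|z|\le|\omega|$ near the origin, so the same bound proves (b). ∎

**Lemma 2.** *For each finite $r\ge2$, there are $\lambda>1$, $\rho_0>0$ and a $C^r$ map $\Theta$ with values in a normed space, such that $\Theta(0)=0$, $D\Theta(0)\ne0$, and*
$$|\Theta(\phi_{w_0}(\xi))|\ge\lambda|\Theta(\xi)|,\qquad\xi\in\mathbb B_{\rho_0}. \tag{3}$$
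*If $|\xi|\le\rho\le\rho_0$ and $\Theta(\xi)\neq0$, then a word of length at most $C\ln(1/|\Theta(\xi)|)$ steers $\xi$ within $\mathbb B_\rho$ to the sphere of radius $\rho$. The constant $C$ does not depend on $\rho$.*

*Proof.* Write the center-stable manifold of $\phi_{w_0}$ as $\xi_u=h(\xi_{cs})$, and set $\Theta=\xi_u-h(\xi_{cs})$. The unstable subspace is nonzero by (A3). Invariance gives $\Theta\circ\phi_{w_0}=(M_u+O(|\xi|))\Theta$, where $M_u$ is the unstable block of $D\phi_{w_0}(0)$. An adapted norm yields (3).

Shrink $\rho_0$ so that $|\Theta|\le1/2$ on $\mathbb B_{\rho_0}$. If the solution stays in $\mathbb B_\rho$ during $j$ repetitions of $w_0$, then $\lambda^j|\Theta(\xi)|\le1/2$. It therefore suffices to repeat $w_0$ until the solution first meets the sphere. ∎

### 3.2. The Overall Switched System

**Lemma 3.** *System (1) is fragile if the following two conditions hold.*

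*(i) From each sufficiently small $\xi\ne0$, some word of duration at most $3n$ ends outside $W^s$.*

*(ii) There exist $\nu,\ell>0$ such that the following holds for each compact $K\subset\mathbb B_{r_1}\setminus W^s$ and all large $T$. From each point of $\phi_1^T(K)$, a word of length and duration at most $\ell$ ends at a point where $|\Theta|\ge T^{-\nu}$.*

*Proof.* Given $\delta$, fix a small $\rho>0$. By (i) and compactness, there are finitely many words and a compact set $K\subset\mathbb B_{C\rho}\setminus W^s$ such that each point of the sphere $|\xi|=\rho$ is taken into $K$ by one of these words.

Start on the sphere, move into $K$, and rest in mode 1 for time $T$. Then apply the word from (ii), and return to the sphere by Lemma 2. This is possible for large $T$, because $\phi_1^T(K)$ shrinks to the origin. By stability of mode 1, the whole cycle stays in $\mathbb B_\delta$ if $\rho$ is small. It lasts at least $T$. For large $T$, its length is at most $C_1\ln T$, with $C_1$ independent of $\delta$.

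Concatenating such cycles gives a solution that does not converge to the origin. An interval of length $t$ meets at most $2+t/T$ cycles, so it contains at most $(2+t/T)C_1\ln T$ switches. With $T=\exp(N_0/(2C_1))$, the signal belongs to $\mathcal S(2T/N_0,N_0)$. Thus we can take $b=1/(4C_1)$. ∎

**Theorem 1.** *Suppose that (A1)–(A3) hold. If*
$$\dim\mathfrak g(\xi)=n\quad\text{for all sufficiently small }\xi\ne0, \tag{4}$$
*then (1) is fragile. Consequently, if (1) admits an average dwell-time, its modes share an immersed analytic manifold of dimension between $1$ and $n-1$ whose closure contains the origin.*

**Remark 1.** For systems satisfying (A1), (A3) and (4), three properties are therefore equivalent: admitting an average dwell-time, having a certificate, and having all $A_p$ Hurwitz. The last property gives a quadratic certificate with linear $\psi$ and $\chi$. Within this class, nonlinear rates cover no additional system near the origin.

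*Proof of Theorem 1.* For $\mathbf p\in\mathcal P^n$, $t\in[0,3]^n$ and small $\xi$, let $E_{\mathbf p}(t,\xi)=\phi_{p_n}^{t_n}\circ\dots\circ\phi_{p_1}^{t_1}(\xi)$. The function
$$Q(\xi)=\sum_{\mathbf p}\int_{[1,2]^n}\big(\det\partial_tE_{\mathbf p}(t,\xi)\big)^2\,dt$$
is analytic near the origin. By Krener's theorem and analyticity in $t$, it is positive for $\xi\ne0$. The Łojasiewicz inequality gives $Q(\xi)\ge c|\xi|^k$ for some $k$.

The derivatives of $E_{\mathbf p}$ are uniformly bounded. Hence, for some $\mathbf p$ and some $t\in[1,2]^n$, the least singular value of $\partial_tE_{\mathbf p}(t,\xi)$ is at least $s=c|\xi|^{k/2}$. Let $L$ bound the second derivatives. By the quantitative inverse function theorem, the image of the ball of radius $s/(2L)$ about $t$ contains a ball of radius $s^2/(4L)$. Thus words of length $n$ and duration at most $3n$ reach, from $\xi$, every point of a ball of radius $c|\xi|^k$. This ball lies in $\mathbb B_{C|\xi|}$.

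Since $\dim W^s<n$, condition (i) of Lemma 3 holds. Since $D\Theta(0)\ne0$, the ball contains a point where $|\Theta|\ge c|\xi|^k$. With Lemma 1(a), this gives condition (ii) with $\nu=\kappa k+1$. Hence (1) is fragile.

If (1) admits an average dwell-time, some small $\xi\ne0$ therefore has $\dim\mathfrak g(\xi)<n$. Its leaf contains the trajectory $\phi_1^t(\xi)$, which is nonconstant and tends to the origin. ∎

**Corollary 1.** *Suppose that (A1)–(A3) hold, and fix any integer $N\ge1$. For Lebesgue almost every pair $(q_1,q_2)$ of polynomial vector fields of degree at most $2n$, replacing $f_p$ by $f_p+|\xi|^{2N}q_p$ for $p=1,2$ gives a system that admits no average dwell-time.*

*Proof.* We follow the transversality argument of Lobry (1972). Consider the $2n$-jets of a pair of fields $(g_1,g_2)$ at a point. If $g_1\ne0$ there, the vectors $\operatorname{ad}_{g_1}^jg_2$, $0\le j\le2n$, depend linearly and surjectively on the jet of $g_2$, as one sees by rectifying $g_1$. They therefore fail to span only on finitely many submanifolds of codimension at least $n+2$. The same holds with the two fields exchanged, and the condition $g_1=g_2=0$ has codimension $2n$.

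For $\xi\ne0$, the map from $(\xi,q_1,q_2)$ to the jet of the perturbed pair at $\xi$ is a submersion. The exceptional triples thus have codimension greater than $n$, and their projection on $(q_1,q_2)$ is a null set. Outside this set, (4) holds.

The linearizations are unchanged. If the perturbed modes satisfy (A1), Theorem 1 applies. Otherwise a constant signal violates Definition 1. ∎

### 3.3. The Linear Part

Put the $A_p$ in a common block triangular form whose diagonal blocks are *irreducible*, meaning that they have no common nontrivial invariant real subspace.

**Proposition 1.** *Suppose that (1) admits an average dwell-time, and let $\{X_p\}$ be one of these diagonal blocks. If some $X_q$ is not Hurwitz, then every product $X_w=\exp(t_kX_{p_k})\cdots\exp(t_1X_{p_1})$ has spectral radius at most one. In particular, under (A1)–(A3) there are at least two blocks.*

*Proof.* For large $t$, the periodic signal that repeats $w$ followed by $(q,t)$ has average dwell-time $\tau_a$. Lyapunov stability forces the eigenvalues of its linearized period map into the closed unit disk. Hence $|\operatorname{tr}(\exp(tX_q)X_w)|\le n$. Since $\|\exp(tX_q)\|\ge1$, any limit point $Z\ne0$ of $\exp(tX_q)/\|\exp(tX_q)\|$ satisfies $|\operatorname{tr}(ZX_w)|\le n$ for all $w$.

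We finish with a standard trace argument for matrix semigroups (cf. Radjavi and Rosenthal, 2000). The $X_w$ span an algebra that acts faithfully and irreducibly, so it is simple. Its elements $Y$ with $\sup_w|\operatorname{tr}(YX_w)|<\infty$ form a two-sided ideal containing $Z$. This ideal therefore contains $I$. The traces of all powers of each $X_w$ are then bounded, so its spectral radius is at most one. ∎

## 4. Cascade Forms and Lyapunov Functions

Theorem 1 does not locate the shared manifold. We now locate it when the linearization has two blocks, the least number allowed by Proposition 1.

### 4.1. Problem Setup

**(A4)** In suitable linear coordinates $\xi=(x,e)\in\mathbb R^{n_c}\times\mathbb R^{n_o}$,
$$A_p=\begin{pmatrix}G_p&B_p\\ D_p&F_p\end{pmatrix},$$
where either all $B_p$ vanish or all $D_p$ vanish. The matrices $F_p$ are Hurwitz and form an irreducible family. The slow block is *conformal*: $G_p+G_p^\top=-2\gamma_pI$, with $\gamma_p\ge0$ and $\gamma_1=0$.

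The condition on $G_p$ covers zero blocks of any size, skew-symmetric blocks, and nonpositive scalar blocks with $G_1=0$. Products of the matrices $\exp(tG_p)$, $t\ge0$, have norm at most one, so the instability in (A3) comes from the $F_p$. Let $\mathfrak h$ be the Lie algebra generated by the $F_p$.

Write $f_p=(f_{c,p},f_{o,p})$. The formal center manifold of mode 1 is a graph $e=\hat\pi(x)$. Its failure to be invariant for mode $p$ is measured by the formal series
$$\Delta_p(x)=f_{o,p}(x,\hat\pi(x))-D\hat\pi(x)\,f_{c,p}(x,\hat\pi(x)).$$
By definition, $\Delta_1=0$. If all $D_p$ vanish, then $D\hat\pi(0)=0$. In both cases of (A4), subtracting $\hat\pi(x)$ or one of its Taylor polynomials from $e$ therefore leaves the diagonal blocks $G_p,F_p$ unchanged.

### 4.2. The Formal Center Manifold

The formal center manifold of a single analytic field can diverge, as it does for $\dot x=-x^3$, $\dot e=-e+x^2$. In our setting, a shared one cannot. The proof uses the Artin–Rees lemma in the manner familiar from singular foliations (Laurent-Gengoux and Ryvkin, 2021). Its last step is a standard application of Artin approximation (see, e.g., Mir, 2000).

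**Lemma 4.** *Suppose that (A1)–(A4) hold. If $\Delta_p=0$ for every $p$, then $\hat\pi$ converges.*

*Proof.* Let $R=\mathbb R[[x]]$, with maximal ideal $\mathfrak m$ and fraction field $\mathbb K$. In the formal coordinates $(x,u)$, where $u=e-\hat\pi(x)$, each $g\in\mathfrak g$ is tangent to $\{u=0\}$. It thus has the form
$$g=\big(v_g(x)+O(u),\ L_g(x)u+O(u^2)\big).$$
The homomorphisms $g\mapsto Dv_g(0)$ and $g\mapsto L_g(0)$ send $f_p$ to $G_p$ and $F_p$, respectively.

*Step 1 – Brackets with a small tangential part.* Let $\mathfrak g_0$ be the kernel of the first homomorphism, and let $\mathfrak h_0$ be its image under the second. Then $\mathfrak h/\mathfrak h_0$ is a quotient of a subalgebra of $\mathfrak{so}(n_c)\oplus\mathbb RI$. If $\mathfrak h_0$ were nilpotent, $\mathfrak h$ would have a compact (possibly zero) Levi factor. A finite family of Hurwitz matrices that generates such an algebra is exponentially stable under arbitrary switching (Agrachev and Liberzon, 2001). This would contradict (A3).

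Thus each term $\mathfrak h_0^j$ of the lower central series of $\mathfrak h_0$ is a nonzero ideal of $\mathfrak h$. Its common kernel is a proper invariant subspace, and so is zero. Each element of $\mathfrak h_0^j$ equals $L_g(0)$ for some $g$ in the corresponding term $\mathfrak g_0^j$. For such $g$, we have $v_g\in\mathfrak m^{j+1}R^{n_c}$, since $v_g$ is a sum of brackets of $j$ fields of order at least two.

*Step 2 – Removing the tangential part.* Let $\mathcal N\subset R^{n_c}$ be the module generated by all the $v_g$. By the Artin–Rees lemma, $\mathcal N\cap\mathfrak m^{j+1}R^{n_c}\subset\mathfrak m\mathcal N$ for large $j$. For $g\in\mathfrak g_0^j$, we can then write $v_g=\sum a_iv_{g_i}$ with $a_i\in\mathfrak m$ and $g_i\in\mathfrak g$. The formal field $Y=g-\sum a_i(x)g_i$ satisfies
$$Y=\big(O(u),\ L_Y(x)u+O(u^2)\big),\qquad L_Y(0)=L_g(0).$$
By Step 1, the rows of all the matrices $L_Y(x)$ span $\mathbb K^{n_o}$.

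*Step 3 – Analytic equations for $\hat\pi$.* Let $k$ be the rank of $\{v_g\}$ over $\mathbb K$. Let $\mathcal J$ be the set of minors of size $k+1$ of matrices whose columns belong to $\mathfrak g$, computed in the coordinates $(x,e)$. These minors are analytic, and they vanish when $e=\hat\pi(x)$.

Choose $b_1,\dots,b_k\in\mathfrak g$ so that $(v_{b_1},\dots,v_{b_k})$ has a nonzero minor $m(x)$ of size $k$. In the coordinates $(x,u)$, take the minor of $(b_1,\dots,b_k,Y)$ formed by the rows of $m$ and the row $u_i$. It equals
$$m(x)\,(L_Y(x)u)_i+O(u^2).$$
By multilinearity and the Cauchy–Binet formula, this series lies in the ideal of $\mathbb R[[x,e]]$ generated by $\mathcal J$.

Differentiate with respect to $e$ and set $u=0$. The $i$-th row of $mL_Y$ is then an $R$-linear combination of the rows $\partial_eJ(x,\hat\pi(x))$, $J\in\mathcal J$. By Step 2, there is $\Psi\in\mathcal J^{n_o}$ with
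$$\Psi(x,\hat\pi(x))=0,\qquad\det\partial_e\Psi(x,\hat\pi(x))\ne0\ \text{ in }R. \tag{5}$$

*Step 4 – Convergence.* By Artin (1968), a formal solution of a system of analytic equations agrees with some convergent solution to any prescribed order. Take $N$ larger than the order of the determinant in (5). Let $\pi$ be convergent, with $\Psi(x,\pi(x))=0$ and $\pi\equiv\hat\pi$ modulo $\mathfrak m^N$. Then
$$0=\Psi(x,\pi)-\Psi(x,\hat\pi)=S(x)(\pi-\hat\pi),$$
where $S\equiv\partial_e\Psi(x,\hat\pi)$ modulo $\mathfrak m^N$. Hence $\det S\ne0$, and $\hat\pi=\pi$. ∎

We now turn to the opposite case. Suppose that some $\Delta_p$ is nonzero, and let $d\ge1$ be the least order that occurs among the $\Delta_p$. Replace $e$ by $e-\pi_d(x)$, where $\pi_d$ is the Taylor polynomial of $\hat\pi$ of degree $d$. Take $W^c$ and $\Theta$ of class $C^{d+2}$. In the new coordinates,
$$e=O(|x|^{d+1})\ \text{ on }W^c,\qquad f_{o,p}(x,0)=h_p(x)+O(|x|^{d+1}). \tag{6}$$
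The $h_p$ are homogeneous polynomial maps of degree $d$, not all zero, and $h_1=0$.

**Lemma 5.** *In this situation, for each word $w$ there is a homogeneous polynomial map $H_w$ of degree $d$ such that*
$$\Theta(\phi_w(x,e))=H_w(x)+o(|x|^d)\quad\text{as }x\to0\text{ and }|e|/|x|^d\to0. \tag{7}$$
*Some $H_w$ is nonzero. The common zero set $\mathcal Z$ of all the $H_w$ is invariant under $\exp(tG_p)$ for all $p$ and all $t\in\mathbb R$.*

*Proof.* Let $\mathcal D_s(x,e)=(sx,s^de)$. If $d=1$, some $D_p$ is nonzero, and so all $B_p$ vanish. For every $d$, the rescaled fields $\mathcal D_s^{-1}f_p\circ\mathcal D_s$ therefore converge locally in $C^1$, as $s\to0$, to
$$\dot x=G_px,\qquad\dot e=F_pe+h_p(x). \tag{8}$$
Thus $\mathcal D_s^{-1}\circ\phi_w\circ\mathcal D_s$ converges locally uniformly to the flow $\phi_w^0$ of (8).

Suppose that the lowest Taylor term $\tilde\theta$ of $\Theta(x,0)$ had degree less than $d$. Rescaling (3) would give $|\tilde\theta(G_{w_0}x)|\ge\lambda|\tilde\theta(x)|$, where $G_{w_0}$ is the slow block of $D\phi_{w_0}(0)$. Since $\|G_{w_0}\|\le1$, maximizing over the unit ball gives a contradiction. Consequently,
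$$s^{-d}\,\Theta\circ\mathcal D_s\to\Theta_0,\qquad\Theta_0(x,e)=\theta(x)+\Lambda e,$$
where $\theta$ is homogeneous of degree $d$ and $\Lambda=\partial_e\Theta(0)$. We have $\Theta_0\ne0$ because $D\Theta(0)\ne0$. Formula (7) follows with $H_w(x)=\Theta_0(\phi_w^0(x,0))$.

Suppose that all $H_w$ vanish. The empty word gives $\theta=0$. Hence $\Lambda$ vanishes on the span $\mathcal E$ of the $e$-components of all points $\phi_w^0(x,0)$. Differentiating along mode $p$ at such a point $(x',e')$ gives $F_pe'+h_p(x')\in\mathcal E$. With the empty word, this shows that $\mathcal E$ contains all values of every $h_p$. It follows that $\mathcal E$ is nonzero and invariant under every $F_p$. Thus $\mathcal E=\mathbb R^{n_o}$ and $\Lambda=0$, which contradicts $\Theta_0\ne0$.

Finally, let $x\in\mathcal Z$ and $t\ge0$. Since $G_1$ is skew-symmetric, $\exp(t_jG_1)\to I$ for some sequence $t_j\to\infty$. Since $h_1=0$ and $F_1$ is Hurwitz, the images of $(x,0)$ under the words $((p,t),(1,t_j))$ in (8) converge to $(\exp(tG_p)x,0)$. Appending any word and passing to the limit shows that $\exp(tG_p)x\in\mathcal Z$. Analyticity extends this to all real $t$. ∎

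### 4.3. Stability Analysis

**Theorem 2.** *Suppose that (A1)–(A4) hold. System (1) has a certificate if and only if both of the following hold:*

1. *Mode 1 has an analytic center manifold $\mathcal M$ that is shared by all modes.*
2. *The restriction of (1) to $\mathcal M$ has a certificate.*

*When $n_c=1$, the second condition follows from the first.*

**Remark 2.** In analytic coordinates with $\mathcal M=\{e=0\}$, the system reads
$$\dot x=f_{c,p}(x,e),\qquad\dot e=f_{o,p}(x,e),\qquad f_{o,p}(x,0)=0. \tag{9}$$
This is a cascade in the sense of observer-based control: the equation for $e$ may contain $x$, but locally $e$ decays whatever $x$ does. The proof builds a certificate that is a sum of a function of $x$ and a function of $e$, as in Zhang and Tanwani (2019). Under (A1)–(A4), the cascade and the sum form thus lose no generality as far as local finiteness of $\zeta^*$ is concerned.

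*Proof of Theorem 2.* *Necessity.* Take $U_p$ as in (2), and suppose that some $\Delta_p$ is nonzero. By Lemma 5, $H_w(x^*)\ne0$ for some $w$ and $x^*$. Let $\xi_s$ be the point of $W^c$ whose $x$-component is $sx^*$. Lemma 1(b), with $T=|\xi_s|^{-1/\kappa}$, and the decay in (2) give
$$U_1(\xi_s)\le C\exp(-cs^{-1/\kappa}).$$
By (6) and (7), $|\Theta(\phi_w(\xi_s))|\ge cs^d$ for small $s>0$. Lemma 2 then steers $\xi_s$ to a fixed small sphere $|\xi|=\rho$ with at most $C\ln(1/s)$ switches. By (2),
$$0<\min_{p,\ |\xi|=\rho}U_p(\xi)\le C\mu^{C\ln(1/s)}\exp(-cs^{-1/\kappa}).$$
The right-hand side tends to zero with $s$, which is a contradiction. Hence all $\Delta_p$ vanish, and Lemma 4 provides $\mathcal M$. The given certificate restricts to a certificate on $\mathcal M$.

*Sufficiency.* Use the coordinates (9), so that $f_{o,p}=(F_p+O(|\xi|))e$. Let $U_p(x)$ satisfy (2) for the fields $f_{c,p}(x,0)$, and let $F_p^\top P_p+P_pF_p=-2I$. Define
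$$V_p(x,e)=U_p(x)^2+k\,e^\top P_pe .$$
The gradient of $U_p$ is locally bounded, and $f_{c,p}(x,e)-f_{c,p}(x,0)=O(|e|)$. Near the origin, for $k\ge C^2/(2a)$,
$$\langle\nabla V_p,f_p\rangle\le-2aU_p^2+CU_p|e|-k|e|^2\le-aU_p^2-\tfrac k2|e|^2 .$$
Also $V_q\le CV_p$. This is a certificate with linear $\psi$ and $\chi$.

If $n_c=1$, then (A1) gives $f_{c,p}(x,0)=-c_px^{k_p}(1+O(x))$, with $c_p>0$ and $k_p$ odd. The common function $x^2$ is a certificate on $\mathcal M$, with $\chi(s)=s$ and $\psi(s)=cs^{(1+\max k_p)/2}$. ∎

When only an average dwell-time is required, the opposite order of the cascade is also possible. Under the following transitivity assumption, there is no third possibility.

**(A5)** For every $e\ne0$, we have $\mathfrak he=\mathbb R^{n_o}$. For every $x\ne0$, we have $\mathfrak lx=\mathbb R^{n_c}$, where $\mathfrak l$ is the Lie algebra generated by $I$ and the $G_p$.

The condition on $\mathfrak l$ is automatic in the two classical critical cases, where $G_1$ has a single zero eigenvalue or a single pair of nonzero imaginary eigenvalues.

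**Theorem 3.** *Suppose that (A1)–(A5) hold. Then mode 1 has a shared analytic center manifold, or its stable manifold $W^s$ is shared, or (1) is fragile. In particular, if (1) admits an average dwell-time, then in local analytic coordinates it has the form (9), or the same form with the roles of $x$ and $e$ exchanged.*

*Proof.* Suppose that neither manifold is shared. We verify the two conditions of Lemma 3.

*Step 1 – Leaving the stable manifold.* Use the coordinates of (A4). On $W^s$ near the origin, $|e|\ge c|\xi|$. If all $B_p$ vanish, then also $x=O(|e|^2)$ there. In both cases of (A4), the $e$-component of $g\in\mathfrak g$ on $W^s$ is $F_ge+O(|e|^2)$, where $F_g$ is the lower diagonal block of $Dg(0)$. Choose finitely many $g$ whose blocks $F_g$ span $\mathfrak h$. By (A5) and compactness of the unit sphere, $\dim\mathfrak g(\xi)\ge n_o=\dim W^s$ at all small nonzero $\xi\in W^s$.

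If condition (i) failed, all words of duration at most $3n$ from some such point would end in $W^s$. By Krener's theorem, the endpoints of words of duration less than one would contain an open subset of $W^s$. These words can be continued in any mode, so every $f_p$ would be tangent to $W^s$ on that subset. Since $W^s$ is connected and analytic, it would be shared. Hence (i) holds.

*Step 2 – Leaving the center manifold.* By Lemma 4, some $\Delta_p$ is nonzero. We use the coordinates (6) and apply Lemma 5. The set $\mathcal Z$ is a proper algebraic cone, invariant under all $\exp(tG_p)$. By (A5), each $x\neq0$ has an open orbit under the group generated by these matrices and the positive scalars. Hence $\mathcal Z=\{0\}$. By compactness, there is a finite set $\mathcal W$ of words with $\max_{w\in\mathcal W}|H_w(x)|\ge c|x|^d$.

Let $(x,e)\in\phi_1^T(K)$. Attraction to $W^c$ gives $|e|\le C|x|^{d+1}+C\exp(-cT)$. With Lemma 1(a), this implies $|x|\ge cT^{-\kappa}$. Hence $|e|/|x|^d\to0$ uniformly as $T\to\infty$. By (7), some $w\in\mathcal W$ satisfies $|\Theta(\phi_w(x,e))|\ge T^{-\kappa d-1}$ for large $T$. This is condition (ii). ∎

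**Corollary 2.** *Suppose that (A1)–(A3) hold. If $n=2$, then (1) admits no average dwell-time. If $n=3$, the following hold.*

*(a) If (1) admits an average dwell-time, its modes share a nonsingular analytic curve or surface through the origin.*

*(b) A certificate exists if and only if, in local analytic coordinates, (1) has the form (9) with $x\in\mathbb R$ and with every $\partial_ef_{o,p}(0)$ Hurwitz.*

*Proof.* Suppose that $n\le3$ and that (1) admits an average dwell-time. Scalar diagonal blocks of the linearization are nonpositive by (A1). The irreducible block responsible for (A3) therefore has size at least two. By Proposition 1, it is Hurwitz in every mode. By (A2), there is another block, so $n=3$ and (A4) holds with $n_c=1$.

The algebra $\mathfrak h\subset\mathfrak{gl}_2(\mathbb R)$ is not solvable, by (A3) and the theorem of Agrachev and Liberzon quoted above. It thus contains $\mathfrak{sl}_2(\mathbb R)$, and (A5) holds. Theorem 3 gives (a), and Theorem 2 gives necessity in (b). The sufficiency argument in Theorem 2 uses only (A1), the form (9) and the Hurwitz property, so it completes (b). ∎

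## 5. Examples

**Example 1.** Let $x\in\mathbb R$ and $e\in\mathbb R^2$, and consider
$$\dot x=-x^3+\alpha e_1,\qquad\dot e=F_pe+\beta x^4\begin{pmatrix}1\\0\end{pmatrix},\qquad F_1=F_2^\top=\begin{pmatrix}-1&3\\0&-1\end{pmatrix}.$$
With $P_p$ as above and $k$ large, $V=x^4+k\,e^\top P_pe$ satisfies $\dot V\le-cV^{3/2}$ in mode $p$ near the origin. So each mode is asymptotically stable, with $|\xi(t)|\le Ct^{-1/2}$ on a fixed small ball. The matrix $\exp(F_2)\exp(F_1)$ has spectral radius greater than $10\exp(-2)>1$. Assumptions (A1)–(A5) hold.

The center manifolds of the two modes are $e=\beta x^4(1,0)^\top+O(x^5)$ and $e=\beta x^4(1,3)^\top+O(x^5)$. Their stable subspaces are $x=-\alpha(e_1+3e_2)$ and $x=-\alpha e_1$. This leads to three cases.

| Coupling | Average dwell-time | Certificate |
|---|---|---|
| $\beta=0$ | exists | exists |
| $\beta\ne0,\ \alpha=0$ | exists | none |
| $\beta\ne0,\ \alpha\ne0$ | none (fragile) | none |

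In the second row, $x$ tends to zero and drives a linear switched system that is exponentially stable for large $\tau_a$. The remaining entries follow from Theorems 2 and 3.

The case $\alpha=\beta=1$ shows that the exponential order in Theorems 1 and 3 is sharp. We first check (4). The field $f_1-f_2$ is a rotation of $e$. Decomposing $f_1$ under its adjoint action shows that $\mathfrak g$ contains $\mathfrak{sl}_2(\mathbb R)$ acting on $e$, the field $x^3\partial_x+e\cdot\partial_e$, and the fields $e_i\partial_x+x^4\partial_{e_i}$ for $i=1,2$. These span $\mathbb R^3$ away from the origin.

Next, for $\tau_a$ above a fixed constant, the standard linear estimate gives $\Gamma=\exp(CN_0)$ such that
$$|e(t)|\le\Gamma\Big(|e(0)|+\sup_{[0,t]}|x|^4\Big),\qquad|x(t)|\le\max\Big\{|x(0)|,\ \sup_{[0,t]}|e|^{1/3}\Big\}.$$
Let $r=1/(4\Gamma)$. If $|\xi(0)|\le r^4$, these bounds keep $|x|<r$ for all time. Their asymptotic versions show that $X=\limsup|x|$ satisfies $X^3\le\Gamma X^4\le X^3/4$. Hence the solution converges to the origin.

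A solution that remains in a small ball $\mathbb B_\delta$ enters $\mathbb B_{r^4}$ during any switch-free interval of length $Cr^{-8}$. Each signal in $\mathcal S(\tau_a,N_0)$ has a switch-free interval of length $\tau_a/(N_0+2)$. Therefore $\tau_a=\exp(C'N_0)$ suffices for the convergence of all such solutions.

**Example 2.** Assumption (A3) cannot be replaced by instability of the nonlinear system under arbitrary switching. In the plane, let
$$f_\pm(\xi)=\pm(-\xi_2,\xi_1)^\top+(\xi_1^2-3\xi_2^2)\,\xi .$$
The two fields and their bracket span $\mathbb R^2$ away from the origin. Their average gives $\dot\xi_1=\xi_1^3$ on the first axis, so fast switching drives arbitrarily small states out of a fixed ball. Neither mode is exponentially stable. Nevertheless, the functions $V_\pm=|\xi|^2/(1\pm4\xi_1\xi_2)$ satisfy
$$\langle\nabla V_\pm,f_\pm\rangle=-2V_\pm^2,\qquad|1/V_+-1/V_-|\le4 .$$
They form a certificate with $\psi(s)=2s^2$, $\chi(s)=s/(1-4s)$ for small $s$, and $\zeta^*=2$.

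## 6. Conclusion

For analytic switched systems whose linearization can be made exponentially unstable by switching, a mode that is not exponentially stable is compatible with an average dwell-time only if the modes share an invariant manifold. For the two-block linearizations in (A4), a finite integral bound requires the fast block to drive the slow one. The existence of Lyapunov functions then reduces to the shared center manifold.

These results concern an average dwell-time and a neighborhood that do not depend on the chatter bound. Example 1 shows that a fixed chatter bound can still be accommodated, at an exponential cost. State resets, sampled measurements, and the identification of the shared manifold beyond (A4) are not treated here.
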